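\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\Opt}{\operatorname{Opt}}

\begin{document}

\title[From modulus to epidemic hitting time]{From modulus to epidemic hitting
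time: bounded independence in first-passage percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Within a factor of two, the reciprocal of $2$-modulus is the least mean time in
which an infection can cross a network when only the law of each single edge is
prescribed. We ask how many edges at a time must be prescribed to recover the
true hitting time. On every network of size $n$, directed or not and with
arbitrary rates, we show that $(\ep^{-1}\log n)^{O(1)}$-wise independence of the
transmission times determines the mean hitting time within a factor $1\pm\ep$.
A similar statement holds for its distribution. Logarithmic order is necessary.
As a consequence, the epidemic hitting time has a deterministic quasi-polynomial
approximation scheme. The main tool applies to an arbitrary family of objects: up
to a factor $1+\ep$ and an error probability $\delta$, the presence of a short
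object is certified by $(\ep^{-1}\log(1/\delta))^{O(1)}$ edges, whatever the size
of the graph.
\end{abstract}

\maketitle

\section{Introduction}

One of the main motivations for studying modulus on graphs is to predict how
quickly a disease passes from one part of a contact network to another. In the
susceptible-infected (SI) model this is measured by the \emph{epidemic hitting
time}, the mean time at which a given node falls ill. The simulations in
\cite{GAPSS} show that it is strongly correlated with effective resistance, the
reciprocal of a $2$-modulus. A theorem of Lyons, Pemantle and Peres \cite{LPP}
accounts for this in part: the hitting time is at least the resistance. In
general, though, the two can be very far apart.

The probabilistic interpretation of modulus, due to Albin and Poggi-Corradini
\cite{AP}, shows where the difference comes from. Modulus sees how often a random
path uses each edge, and nothing about how edges behave jointly. It is therefore
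the first level of a hierarchy whose $r$th level sees $r$ edges at a time. The
path taken by an infection may have as many edges as the network has nodes, so one
might expect that a very high level is needed to capture the epidemic. In this
paper we prove that a polylogarithmic level is enough on every network.

\subsection{Modulus and hitting times}

Let $G=(V,E,\si)$ be a finite graph, directed or undirected, with weights
$0<\si(e)<\infty$. Parallel edges are allowed, and $n:=|V|+|E|$ is the \emph{size}
of $G$. In this paper an \emph{object} is a subset of $E$. For a density
$\rho\ge0$ on $E$ and a family $\Ga$ of objects, put
\[
\ell_\rho(\ga):=\sum_{e\in\ga}\rho(e),\qquad
\ell_\rho(\Ga):=\min_{\ga\in\Ga}\ell_\rho(\ga),\qquad
\cE_{2,\si}(\rho):=\sum_{e\in E}\si(e)\rho(e)^2,
\]
with $\min\varnothing=\infty$. The modulus $\Mod_{2,\si}(\Ga)$ is the least energy
of a density with $\ell_\rho(\Ga)\ge1$. For a nonempty family of nonempty objects,
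\cite[Theorem 5.1 and Remark 5.5]{AP} give
\begin{equation}\label{eq:overlap}
\Mod_{2,\si}(\Ga)^{-1}=\min_\mu\sum_{e\in E}\frac{\eta_\mu(e)^2}{\si(e)},
\qquad \eta_\mu(e):=\mu\{\ga:e\in\ga\},
\end{equation}
where $\mu$ runs over the probability mass functions (pmfs) on $\Ga$.

Now let $X=(X_e)_{e\in E}$ be independent positive \emph{transmission times}, and
set $\tau(\Ga):=\bE\,\ell_X(\Ga)$. In the SI model $X_e$ is exponential with rate
$\si(e)$. If $\Ga(s,v)$ denotes the family of simple paths from $s$ to $v$, then
$\ell_X(\Ga(s,v))$ is the time at which an epidemic started at $s$ reaches $v$;
see \cite[Section II]{GAPSS}. This is also the passage time of first-passage
percolation.

\begin{definition}
A random vector $Y=(Y_e)_{e\in E}$ is an \emph{$r$-wise independent copy} of $X$
if $(Y_e)_{e\in S}$ has the law of $(X_e)_{e\in S}$ whenever $|S|\le r$. We write
$\tau_r^-(\Ga)$ and $\tau_r^+(\Ga)$ for the infimum and the supremum of
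$\bE\,\ell_Y(\Ga)$ over all such $Y$. Thus
\begin{equation}\label{eq:hierarchy}
\tau_1^-\le\tau_2^-\le\dots\le\tau\le\dots\le\tau_2^+\le\tau_1^+ .
\end{equation}
\end{definition}

\subsection{Connection to classical quantities}

The two ends of \eqref{eq:hierarchy} are modulus and shortest length. The argument
below for fixed marginals goes back to Meilijson and N\'adas \cite{MN}.

\begin{proposition}\label{prop:one}
In the SI model, for every nonempty family of nonempty objects,
\[
\tfrac12\Mod_{2,\si}(\Ga)^{-1}\le\tau_1^-(\Ga)\le\Mod_{2,\si}(\Ga)^{-1}
\qquad\text{and}\qquad \tau_1^+(\Ga)=\ell_{1/\si}(\Ga).
\]
\end{proposition}

\begin{proof}
Let $h(\eta):=-\int_0^\eta\log(1-u)\,du=\sum_{j\ge2}\eta^j/(j(j-1))$, so that
$\eta^2/2\le h(\eta)\le\eta^2$. The integral of $Y_e$ over an event of probability
$\eta$ is at least $h(\eta)/\si(e)$, with equality when the event is the lower
tail of $Y_e$. Hence $\bE\,\ell_Y(\Ga)\ge\sum_eh(\eta_\mu(e))/\si(e)$, where $\mu$
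is the law of a $Y$-shortest object. Conversely, given $\mu$, sample $\ga$ from
$\mu$. Draw $Y_e$ from its lower tail of mass $\eta_\mu(e)$ if $e\in\ga$, and from
the rest of its law otherwise. Then
$\bE\,\ell_Y(\ga)=\sum_eh(\eta_\mu(e))/\si(e)$. Now use \eqref{eq:overlap}.

The bound $\tau_1^+\le\ell_{1/\si}(\Ga)$ follows by fixing one object. It is
attained by $Y_e=\xi/\si(e)$, with a single standard exponential $\xi$.
\end{proof}

For a connecting family on an undirected graph, level one therefore places the
hitting time between effective resistance (up to a factor of two) and shortest
path length.

\subsection{Earlier work}

Frankston, Kahn, Narayanan and Park \cite[Theorem 1.7]{FKNP} bound $\tau(\Ga)$
from above, up to a universal constant, using a pmf on $\Ga$ whose marginals of
all orders are small. Kulkarni \cite{Ku} computes the hitting time exactly, by a
Markov chain that can have exponentially many states. Aldous \cite{Al} shows that
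the passage time is concentrated near its mean precisely when no single edge makes
up a sizeable part of it.

Bounded independence has been studied for random graphs by Alon and Nussboim
\cite{AN}, for percolation on lattices and trees by Benjamini, Gurel-Gurevich and
Peled \cite{BGP}, and for spectral sparsification by Doron, Murtagh, Vadhan and
Zuckerman \cite{DMVZ}. Braverman \cite{Br} proved that polylogarithmic
independence cannot be detected by small Boolean circuits of bounded depth. We use
his theorem, but it does not apply to distances directly, since such circuits
cannot even decide whether two nodes are connected.

\subsection{Main results}

The results are not limited to exponential times. Throughout,
$\xi=(\xi_e)_{e\in E}$ denotes independent exponential variables of mean one.

\begin{definition}
Let $0<a\le1$. The transmission times are \emph{$a$-regular} if $X_e=g_e(\xi_e)$,
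where each $g_e:(0,\infty)\to(0,\infty)$ satisfies
\[
g_e(x)\le g_e(\la x)\le\la^{1/a}g_e(x)\qquad\text{for }x>0,\ \la\ge1 .
\]
\end{definition}

For $a=1$ these are the laws with increasing failure rate average \cite{BP}. They
include all exponential and uniform laws, positive constants, and all log-concave
densities on $(0,\infty)$. Different edges may have different laws, on unrelated
scales. The letter $C$ denotes constants that depend only on $a$.

\begin{theorem}\label{thm:main}
Let $G$ have size $n$ and $a$-regular transmission times $X$. Let $s\in V$, and let
$B\subset V\setminus\{s\}$ be a nonempty set of nodes reachable from $s$. Put
\[
T(z):=\max_{v\in B}\ell_z(\Ga(s,v)).
\]
Let $0<\ep,\delta\le1/2$, and let $Y$ be an $r$-wise independent copy of $X$.
\begin{itemize}
\item[(i)] If $r\ge(\ep^{-1}\log(n/\delta))^C$, then for every $t>0$,
\[
\bP\Big(T(X)\le\frac t{1+\ep}\Big)-\delta\ \le\ \bP(T(Y)\le t)\ \le\
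\bP\big(T(X)\le(1+\ep)t\big)+\delta .
\]
\item[(ii)] If $r\ge(\ep^{-1}\log n)^C$, then
$|\bE\,T(Y)-\bE\,T(X)|\le\ep\,\bE\,T(X)$.
\end{itemize}
\end{theorem}

With $B=\{v\}$, part (ii) says that
$(1-\ep)\tau\le\tau_r^-\le\tau_r^+\le(1+\ep)\tau$ for every connecting family.
With $B=V\setminus\{s\}$, the theorem concerns the time needed to infect the whole
network. The paper proceeds as follows.
\begin{itemize}
\item We attach a density to each realization of the transmission times and show
that its energy has exponential tails (Section \ref{sec:energy}).
\item We deduce a structure theorem for arbitrary families: the presence of a
short object is certified by a number of edges that does not depend on the graph
(Section \ref{sec:local}, Theorem \ref{thm:local}).
\item We apply this to all pairs of nodes at once to prove Theorem \ref{thm:main}
(Section \ref{sec:connecting}).
\item We obtain a deterministic quasi-polynomial approximation scheme for the
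epidemic hitting time (Section \ref{sec:algorithm}).
\item We show that order $\log n$ is necessary, and that Theorem \ref{thm:main}
does not extend to all families (Section \ref{sec:examples}).
\end{itemize}

\section{The energy of the saving density}\label{sec:energy}

Call $a$-regular times \emph{smooth} if each $g_e$ is a $C^1$ bijection of
$(0,\infty)$ with positive derivative. Then $H_e:=g_e^{-1}$ satisfies
\begin{equation}\label{eq:hazard}
\bP(X_e>x)=\exp(-H_e(x)),\qquad xH_e'(x)\ge aH_e(x).
\end{equation}
In the SI model $H_e(x)=\si(e)x$.

Assume that the times are smooth, fix a family $\Ga$, and define
\[
F(z):=\min\{1,\ell_z(\Ga)\},\qquad z\in[0,\infty]^E .
\]
As a function of $z_e$ alone, $F$ is a constant plus $\min\{z_e,\theta_e\}$, where
$\theta_e\in[0,1]$ depends only on the other coordinates. The \emph{saving density}
\[
\rho_z(e):=\min\{z_e,\theta_e\}
\]
is the amount by which $F$ drops when $e$ is made free. Set
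\[
\Delta(z):=\sum_{e\in E}\int_0^{\rho_z(e)}x\,dH_e(x).
\]
In the SI model, $\Delta(z)=\frac12\cE_{2,\si}(\rho_z)$.

\begin{lemma}\label{lem:energy}
For every integer $k\ge1$, we have $\bE\,\Delta(X)^k\le k!$.
\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process on $E\times(0,\infty)$ with intensity $dH_e$ over
the edge $e$. We call $x$ the \emph{height} of the point $(e,x)$. To evaluate $F$
on a set of points, give each edge the height of its lowest point, or $\infty$ if
it has none. For $\Pi$ these heights have the law of $X$, and we identify them
with $X$.

Say that a point \emph{improves} a set of points if adding it lowers $F$ strictly.
The point $(e,x)$ improves $\Pi$ exactly when $x<\rho_X(e)$. So $\Delta(X)$ is the
integral of the height over all points that improve $\Pi$. The multivariate Mecke
equation \cite[Chapter 4]{LP} states that, for a Poisson process of intensity
$\nu$ and $f\ge0$,
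\[
\int\bE f(p_1,\dots,p_k,\Pi)\,d\nu^k
=\bE\sum_{p_1,\dots,p_k\in\Pi\text{ distinct}}
f\big(p_1,\dots,p_k,\Pi\setminus\{p_1,\dots,p_k\}\big).
\]
It gives
\begin{equation}\label{eq:mecke}
\bE\,\Delta(X)^k=k!\ \bE\sum_S\ \prod_{(e,x)\in S}x,
\end{equation}
where $S$ runs over the $k$-point subsets of $\Pi$ each of whose points improves
$\Pi\setminus S$. We claim that this sum is always at most $1$. The argument is a
weighted form of the usual branching count of minimal transversals.

For $\Pi'\subset\Pi$ with $F(\Pi')<1$, choose a shortest object by a fixed rule,
and let $\Opt(\Pi')$ consist of the lowest points of $\Pi'$ on its edges. If
$F(\Pi')=1$, let $\Opt(\Pi')$ be empty. In both cases the heights in $\Opt(\Pi')$
add up to at most $1$.

Let $S$ occur in \eqref{eq:mecke}, let $S'\subsetneq S$, and pick
$p\in S\setminus S'$. Then
\[
F(\Pi\setminus S')\le F\big((\Pi\setminus S)\cup\{p\}\big)<F(\Pi\setminus S)\le1 .
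\]
Hence $\Opt(\Pi\setminus S')$ is not contained in $\Pi\setminus S$, so it meets
$S\setminus S'$. It follows that $S$ can be listed as $p_1,\dots,p_k$ with
$p_i\in\Opt(\Pi\setminus\{p_1,\dots,p_{i-1}\})$ for each $i$. Sum the product of
the heights over all sequences with this property, first over $p_k$, then over
$p_{k-1}$, and so on. Each summation contributes a factor of at most $1$.
\end{proof}

\section{Local certificates for arbitrary families}\label{sec:local}

A \emph{box of width $K$} is a set of the form
$\{y\in(0,\infty)^E: y_e\le c_e\text{ for all }e\in S\}$, where $|S|\le K$.

\begin{theorem}\label{thm:local}
Let $X_e=g_e(\xi_e)$ be $a$-regular, let $\Ga$ be any family of objects, and let
$t>0$ and $0<\ep,\delta\le1/2$. There is a measurable set $U$, which is a union of
boxes of width $(\ep^{-1}\log(2/\delta))^C$, such that with probability at least
$1-\delta$,
\[
\ell_X(\Ga)\le t\quad\Longrightarrow\quad\xi\in U\quad\Longrightarrow\quad
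\ell_X(\Ga)\le(1+\ep)t .
\]
\end{theorem}

This is in the spirit of Friedgut's theorem on graph properties with a coarse
threshold \cite{Fr}, and of the results of Bourgain \cite[Appendix]{Fr} and Hatami
\cite{Ha}, which need no symmetry. Theorem \ref{thm:local} is restricted to
additive lengths and allows some slack in $t$. In return, the width is polynomial
in $\log(1/\delta)$. This is what will permit a union bound over all pairs of
nodes.

The idea is to lengthen every edge so that it costs at least a small amount $b$,
and to restore the law of the times with an independent supply of short edges. An
object of length less than $1$ can then use at most $1/b$ of the original times.
We show that, on average over the new supply, its optimal length hardly changes.

\subsection{Refreshing the short edges}

In this subsection the times are smooth, and $F$ is as in Section
\ref{sec:energy}. For $0<b\le1$ let
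\[
\pi_b(x):=\min\{1,(b/x)^{a/2}\},\qquad
\varphi_{e,b}:=(1-\pi_b)H_e,\qquad \psi_{e,b}:=\pi_bH_e .
\]
We drop the subscripts when possible. For $x>b$ put $u(x):=\frac a2\pi(x)H(x)$.
Then $b\,\partial_b\psi=u=-b\,\partial_b\varphi$, and \eqref{eq:hazard} gives
\begin{equation}\label{eq:slopes}
x\psi'=\pi xH'-u\ge u,\qquad x\varphi'=(1-\pi)xH'+u\ge u/\pi
\qquad(x>b).
\end{equation}
Also $H(x)\ge H(1)x^a$ for $x\ge1$. Thus $\psi$ is an increasing bijection of
$(0,\infty)$, while $\varphi$ vanishes on $(0,b]$ and is an increasing bijection
from $(b,\infty)$ to $(0,\infty)$.

Let $\xi'$ be an independent copy of $\xi$, and define $Z_b=Z_b(\xi,\xi')$ by
\[
Z_b(e):=\min\big\{\varphi_{e,b}^{-1}(\xi_e),\ \psi_{e,b}^{-1}(\xi_e')\big\}.
\]
Call $e$ \emph{old} if the first term attains the minimum, and \emph{fresh}
otherwise. An old edge has $Z_b(e)>b$. Since $\varphi+\psi=H$, the vector $Z_b$ has
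the same law as $X$. Moreover, $Z_b(e)$ has density $\varphi'\exp(-H)$ on the event
that $e$ is old, and $\psi'\exp(-H)$ on the event that it is fresh. So, given
$Z_b=z$, the edges are old or fresh independently, with probabilities
\begin{equation}\label{eq:labels}
\varphi'(z_e)/H'(z_e)\qquad\text{and}\qquad\psi'(z_e)/H'(z_e).
\end{equation}

\begin{proposition}\label{prop:refresh}
For every integer $k\ge2$ and every $0<b\le1$,
\[
\big\|\,\bE[F(Z_b)\mid\xi]-F(X)\,\big\|_{L^k}\le\frac{12k}a\,b^{a/4}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the motion of one edge.} We differentiate the two terms in $Z_b(e)$
implicitly with respect to $b$. If $Z_b(e)=x$, and there is no tie, the velocity
$v_e:=b\,\partial_bZ_b(e)$ is
\[
v_e=\begin{cases}
u(x)/\varphi'(x)\in[0,\pi(x)x]&\text{if $e$ is old},\\
-u(x)/\psi'(x)\in[-x,0]&\text{if $e$ is fresh and $x>b$},\\
0&\text{if $x<b$}.
\end{cases}
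\]
The ranges come from \eqref{eq:slopes}. By \eqref{eq:labels}, given $Z_b$ the
variables $v_e$ are independent with mean zero. Both terms in $Z_b(e)$ are
continuous and piecewise $C^1$ in $b$, with locally bounded derivatives. As $b\to0$
the first tends to $X_e$ and the second to $\infty$. Hence $b\mapsto F(Z_b)$ is
locally Lipschitz on $(0,1]$ and tends to $F(X)$ as $b\to0$.

Fix $b$. Almost surely distinct objects have distinct $Z_b$-lengths, none equal to
$1$. Let $\ga_b$ be the shortest object if $F(Z_b)<1$, and the empty set otherwise.
Then $\ga_b$ is a function of $Z_b$, we have $\sum_{e\in\ga_b}Z_b(e)\le1$, and
almost surely
\[
b\,\partial_bF(Z_b)=W_b:=\sum_{e\in\ga_b}v_e .
\]
Split this sum as $W_b=W^{\rm short}+W^{\rm old}+W^{\rm fresh}$. The first part
contains the edges with $Z_b(e)\le\sqrt b$. The other two contain the remaining old
and fresh edges.

\emph{Step 2: short edges and old edges.} Given $Z_b$, the terms of
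$W^{\rm short}$ are independent and centered. They are bounded by numbers $Z_b(e)$
whose squares add up to at most $\sqrt b$. Hoeffding's inequality gives
$\bP(|W^{\rm short}|>w)\le2\exp(-w^2/(2\sqrt b))$, and so
\[
\|W^{\rm short}\|_{L^k}\le2\sqrt k\,b^{1/4}.
\]
Since $\pi(x)\le b^{a/4}$ for $x>\sqrt b$, we also have
$0\le W^{\rm old}\le b^{a/4}$.

\emph{Step 3: long fresh edges.} Such an edge can change $F$ by a large amount, and
here we need the average over $\xi'$. Fix $e$, and condition on $\xi$ and on all
$\xi'_f$ with $f\ne e$. Write $\bP'$ and $\bE'$ for the conditional probability and
expectation. The conditioning fixes the threshold $\theta_e$ of $Z_b$ and the
number $c:=\min\{\theta_e,\varphi^{-1}(\xi_e)\}$. The variable
$N:=\psi^{-1}(\xi_e')$ has density $\psi'(x)\bP'(N>x)$, and
$\rho_{Z_b}(e)=\min\{c,N\}$.

If $e$ occurs in $W^{\rm fresh}$, then $\sqrt b<N\le c$ and $|v_e|\le N$. Because
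$\psi'\le\pi H'$,
\[
\bE'\big[N;\sqrt b<N\le c\big]
=\int_{\{\sqrt b<x\le c\}}x\,\psi'(x)\,\bP'(N>x)\,dx
\le b^{a/4}\,\bE'\int_0^{\rho_{Z_b}(e)}x\,dH_e(x).
\]
Averaging over the other $\xi_f'$ and summing over $e$, we find
\[
\bE\big[\,|W^{\rm fresh}|\ \big|\ \xi\,\big]\le b^{a/4}\,\bE[\Delta(Z_b)\mid\xi].
\]
Now $Z_b$ has the law of $X$. By Jensen's inequality and Lemma \ref{lem:energy},
the right side has $L^k$ norm at most $k\,b^{a/4}$.

\emph{Step 4: integration.} Steps 2 and 3 give
\[
\big\|\,\bE[\,|W_b|\mid\xi\,]\,\big\|_{L^k}\le(2\sqrt k+1+k)\,b^{a/4}\le3k\,b^{a/4}.
\]
In particular $\int_0^1\bE|W_\beta|\,d\beta/\beta<\infty$. By Step 1 and Fubini's
theorem, $F(Z_b)-F(X)=\int_0^bW_\beta\,d\beta/\beta$ almost surely. Condition on
$\xi$ and apply Minkowski's inequality.
\end{proof}

\subsection{Construction of the boxes}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Suppose first that the times are smooth. Multiplying all $g_e$ by one constant, we
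may take $t=1/2$. Put
\[
k:=\lceil\log(4/\delta)\rceil,\qquad b:=\Big(\frac{a\ep}{288k}\Big)^{4/a},\qquad
m:=\lceil64k/\ep^2\rceil .
\]
By Proposition \ref{prop:refresh} and Markov's inequality,
$|\bE[F(Z_b)\mid\xi]-F(X)|\le\ep/8$ except with probability $3^{-k}$. Take
independent copies $\xi^1,\dots,\xi^m$ of $\xi'$, and define
\[
\bar F(y):=\frac1m\sum_{i=1}^mF\big(Z_b(y,\xi^i)\big).
\]
By Hoeffding's inequality, $|\bar F(\xi)-\bE[F(Z_b)\mid\xi]|\le\ep/8$ except with
probability $2\exp(-2k)$. We can therefore fix the values of $\xi^1,\dots,\xi^m$ so
that
\[
\bP\big(|\bar F(\xi)-F(X)|>\ep/4\big)\le\delta .
\]
Since $(1+\ep)/2<1$, the set $U:=\{y:\bar F(y)\le1/2+\ep/4\}$ satisfies both
implications.

Let $y\in U$. For each $i$ with $F(Z_b(y,\xi^i))<1$, choose a shortest object for
$Z_b(y,\xi^i)$, and let $S_i$ be its set of old edges. Each of these has length
more than $b$, so $|S_i|\le1/b$. Let $S$ be the union of the $S_i$, and suppose that
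$\tilde y\le y$ on $S$. When $y$ is replaced by $\tilde y$, no edge of the $i$th
object gets longer in $Z_b(\cdot,\xi^i)$: this holds for old edges by monotonicity,
and for fresh edges because the second term of the minimum is unchanged. The other
summands of $\bar F$ already have the largest possible value $1$. So
$\tilde y\in U$. Hence $U$ is a union of boxes of width $m/b$, as required.

In general, the function $G_e(x):=\log g_e(\exp x)$ is nondecreasing and
$(1/a)$-Lipschitz. Mollify it, multiply by $1-\kappa$, and add $\kappa x/a$, with
$\kappa>0$ small. This produces smooth $a$-regular times
$\tilde X_e=\tilde g_e(\xi_e)$ that converge to $X_e$ almost surely as the
approximation improves. Choose them so that, with probability at least
$1-\delta/2$, every $\tilde X_e$ is within a factor $(1+\ep)^{1/3}$ of $X_e$. Then
apply the smooth case to $\tilde X$, with $t$, $1+\ep$ and $\delta$ replaced by
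$(1+\ep)^{1/3}t$, $(1+\ep)^{1/3}$ and $\delta/2$.
\end{proof}

\section{Bounded independence for connecting families}\label{sec:connecting}

Theorem \ref{thm:local} alone says nothing about $Y$, whose law might be carried
entirely by the exceptional event. For connecting families we get around this by
testing the certificates for different pairs of nodes against each other. The test
is simple enough that bounded independence cannot affect it, and passing it forces
the certificates to be nearly correct. Replacing each stage of a computation by a
union of narrow boxes is the idea behind Razborov's method of approximations
\cite{Ra}, which Harnik and Raz \cite{HR} combined with bounded independence. A
test of bounded depth for the failure of an approximation also appears in
\cite{Br}.

\subsection{Local sets and circuits}

Circuits below have AND and OR gates of unbounded fan-in, and NOT gates. Their size
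counts gates and inputs.

\begin{theorem}[Braverman \cite{Br}]\label{thm:braverman}
For each $d$ there is a constant $c_d$ with the following property. Let $f$ be a
Boolean circuit of depth $d$ and size $N\ge2$, and let $0<\delta\le1/2$. If
$r\ge(\log_2(N/\delta))^{c_d}$, then the mean of $f$ under any $r$-wise independent
fair bits is within $\delta$ of its mean under independent fair bits.
\end{theorem}

Write $g(y):=(g_e(y_e))_{e\in E}$. Given $Y$, draw the variables $\zeta_e$
independently, each from the conditional law of $\xi_e$ given $g_e(\xi_e)=Y_e$.
Then $Y=g(\zeta)$, and $\zeta$ is an $r$-wise independent copy of $\xi$.

For an integer $L\ge6$, define $\hat\zeta_e$ as follows. Keep the first $L$ binary
digits of the uniform variable $1-\exp(-\zeta_e)$, replace all later digits by new
independent fair bits, and call the result $1-\exp(-\hat\zeta_e)$. Put
$\kappa:=2^{-L/3}$. If the uniform variable lies in $[\kappa,1-\kappa]$, then
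$\zeta_e\ge\kappa$ and $|\hat\zeta_e-\zeta_e|\le2\kappa^2$. Therefore
\begin{equation}\label{eq:rounding}
\bP\big(|\hat\zeta_e/\zeta_e-1|\le2\kappa\text{ for all }e\big)\ge1-2n\kappa .
\end{equation}

Call a measurable subset of $(0,\infty)^E$ \emph{$K$-local} if it is a union of
sets each of which depends on at most $K$ coordinates.

\begin{lemma}\label{lem:fool}
Suppose that membership in $\cA$ is decided by a circuit of depth $d$ and size $N$
whose inputs are indicators of $K$-local sets, $K\ge1$. If
$r\ge(KL\log(nN/\delta))^{c_d'}$, where $c_d'$ depends only on $d$, then
$|\bP(\hat\zeta\in\cA)-\bP(\xi\in\cA)|\le\delta$.
\end{lemma}

\begin{proof}
Condition on the new digits. Each $\hat\zeta_e$ is then a function of $L$ bits, and
these $L|E|$ bits are fair and $r$-wise independent. A $K$-local set is a union of
at most $(n2^L+1)^K$ events, each of which prescribes the bits of at most $K$
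edges. So $\cA$ is decided from the bits by a circuit of depth at most $d+3$, and
the logarithm of its size is $O(KL\log(nN))$. Apply Theorem \ref{thm:braverman} and
average over the new digits. If the leading bits are fully independent, the
resulting vector has the law of $\xi$.
\end{proof}

\subsection{The distribution of the hitting time}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm (i)}]
By scaling, it is enough to prove
\begin{equation}\label{eq:goal}
\bP(T(Y)\le1)\le\bP(T(X)\le1+\ep)+\delta,
\end{equation}
together with the same inequality with $X$ and $Y$ exchanged. Put
\[
J:=\lceil\log_2n\rceil,\qquad\la:=(1+\ep)^{1/(2J+4)},\qquad
\omega:=(\la-1)2^{-J},\qquad\delta_0:=\delta/5 .
\]
For positive numbers, write $x\approx_ix'$ if $\la^{-i}\le x/x'\le\la^i$.

\emph{Step 1: the recursion.} For $0\le j\le J$ and $u,v\in V$, let $\Ga_j(u,v)$ be
the family of simple paths from $u$ to $v$ with at most $2^j$ edges. When $u=v$ it
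consists of the empty path. Define
\[
D_j(u,v)=D_j(u,v;y):=\min\big\{2,\ell_{g(y)}(\Ga_j(u,v))\big\}+2^j\omega
\ \in[\omega,3].
\]
A path can be cut in the middle, and every walk contains a simple path with the
same ends. Hence $D_{j+1}=R_jD_j$, where for a positive function $A$ on $V\times V$,
\[
(R_jA)(u,v):=\min\Big\{2+2^{j+1}\omega,\ \min_{w\in V}\big(A(u,w)+A(w,v)\big)\Big\}.
\]
If $A\approx_iA'$ at every pair, then $R_jA\approx_iR_jA'$ at every pair.

\emph{Step 2: local approximations.} Let $\cG$ be the grid
$\omega,\la\omega,\la^2\omega,\dots$, stopped at its first element that is at least
$3$. The number $N_0$ of quadruples $(j,u,v,c)$ with $c\in\cG$ is at most
$(n/\ep)^C$. For each of them there is a $K$-local set $U(j,u,v,c)$ such that,
except with probability $\delta_0/N_0$,
\begin{equation}\label{eq:tests}
D_j(u,v;\xi)\le c\ \Longrightarrow\ \xi\in U(j,u,v,c)\ \Longrightarrow\
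D_j(u,v;\xi)\le\la c .
\end{equation}
Indeed, if $0<c-2^j\omega<2$, apply Theorem \ref{thm:local} to $\Ga_j(u,v)$ with
$t=c-2^j\omega$ and tolerance $\la-1$. Otherwise the set $\{D_j(u,v)\le c\}$ is
empty or everything, and we take that set. Since $\la-1\ge\ep/(CJ)$, we can take
$K\le(\ep^{-1}\log(n/\delta))^C$.

Let $A_j(u,v;y)$ be the least $c\in\cG$ with $y\in U(j,u,v,c)$. It exists, because
the set belonging to the largest $c$ is everything. By \eqref{eq:tests},
\begin{equation}\label{eq:accurate}
\bP\big(A_j(u,v;\xi)\approx_1D_j(u,v;\xi)\text{ for all }j,u,v\big)\ge1-\delta_0 .
\end{equation}

\emph{Step 3: consistency.} Call $y$ \emph{consistent} if, at every pair of nodes,
\[
A_0\approx_1D_0\qquad\text{and}\qquad A_{j+1}\approx_2R_jA_j\quad(0\le j<J).
\]
By Step 1 and \eqref{eq:accurate}, $\xi$ is consistent with probability at least
$1-\delta_0$. In the other direction, Step 1 and induction on $j$ show that
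\begin{equation}\label{eq:sound}
A_J(u,v;y)\approx_{2J+1}D_J(u,v;y)\qquad\text{for \emph{every} consistent }y.
\end{equation}

Consistency is decided by a circuit of absolutely bounded depth and size
$(n/\ep)^C$ whose inputs are $K$-local sets. To see this, note first that
``$A_j(u,v)=c$'' is a conjunction of inputs and negated inputs. For a fixed number
$x$, the statement ``$(R_jA_j)(u,v)\le x$'' is either always true, or is the
disjunction of
\[
\text{``$A_j(u,w)=c'$ and $A_j(w,v)=c''$''}
\]
over all $w\in V$ and $c',c''\in\cG$ with $c'+c''\le x$. The same applies with
strict inequality. The condition $A_{j+1}\approx_2R_jA_j$ at $(u,v)$ is the
disjunction over $c\in\cG$ of
\[
\text{``$A_{j+1}(u,v)=c$, and $(R_jA_j)(u,v)\le\la^2c$, and not
$(R_jA_j)(u,v)<\la^{-2}c$''.}
\]
The condition $A_0\approx_1D_0$ is treated in the same way, since the sets
$\{D_0(u,v)\le x\}$ and $\{D_0(u,v)<x\}$ are $1$-local. One more conjunction
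combines all the conditions.

\emph{Step 4: comparison.} Put
\[
A(y):=\max_{v\in B}A_J(s,v;y),\qquad
D(y):=\max_{v\in B}D_J(s,v;y)=\min\{2,T(g(y))\}+\la-1 .
\]
Each set $\{A\le x\}$ is decided by a circuit of the same kind. By
\eqref{eq:rounding} and regularity, we can choose $L\le C\log(n/(\ep\delta))$ so
that $D(\hat\zeta)\approx_1D(\zeta)$ except with probability $\delta_0$. If
$r\ge(\ep^{-1}\log(n/\delta))^C$, then Lemma \ref{lem:fool} applies to all these
circuits with error $\delta_0$. In particular $\hat\zeta$ is consistent with
probability at least $1-2\delta_0$. We now have three facts:
\begin{itemize}
\item $D(\zeta)\approx_{2J+2}A(\hat\zeta)$ except with probability $3\delta_0$, by
\eqref{eq:sound};
\item the distribution functions of $A(\hat\zeta)$ and $A(\xi)$ differ by at most
$\delta_0$;
\item $A(\xi)\approx_1D(\xi)$ except with probability $\delta_0$, by
\eqref{eq:accurate}.
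\end{itemize}
Hence $\bP(D(\zeta)\le\la)\le\bP(D(\xi)\le\la^{2J+4})+5\delta_0$, and likewise with
$\xi$ and $\zeta$ exchanged. Finally, $D\le\la$ is equivalent to $T\le1$, and
$D\le\la^{2J+4}=1+\ep<2$ implies $T\le1+\ep$. This proves \eqref{eq:goal} and its
counterpart.
\end{proof}

\subsection{The mean}\label{sec:mean}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm (ii)}]
Write $\tau:=\bE\,T(X)$. Let $M$ be the least number such that all of $B$ can be
reached from $s$ using only edges with $g_e(1)\le M$. Then $T(Y)$ is at most the sum
of $Y_e$ over these edges, and each such $Y_e$ has $L^2$ norm at most $CM$. On the
other hand, for some $v\in B$ every path from $s$ to $v$ has an edge with
$g_e(1)\ge M$. With probability at least $\exp(-1)$ all $\xi_e$ are at least $1/n$,
and then $T(X)\ge n^{-1/a}M$. So, for some $Q=n^C$,
\[
\tau\ge M/Q,\qquad\|T(X)\|_{L^2}\le QM,\qquad\|T(Y)\|_{L^2}\le QM .
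\]
Set $\Lambda:=Q^3M/\ep$ and $\delta:=\ep^2/Q^4$. For both $X$ and $Y$,
\begin{equation}\label{eq:cap}
\bE\,(T-\Lambda)_+\le Q^2M^2/\Lambda\le\ep\tau,\qquad\text{and}\qquad
\delta\Lambda\le\ep\tau .
\end{equation}
Apply part (i) with this $\delta$, and integrate the resulting bounds on
$\bP(T(Y)>t)$ over $0<t<\Lambda$. Together with \eqref{eq:cap}, this gives
\[
\frac{1-\ep}{1+\ep}\,\tau-\ep\tau\le\bE\,T(Y)\le(1+\ep)\tau+2\ep\tau .
\]
Thus $|\bE\,T(Y)-\tau|\le3\ep\tau$. Replace $\ep$ by $\ep/3$.
\end{proof}

\section{A deterministic algorithm}\label{sec:algorithm}

Modulus can be computed deterministically by convex programming, whereas the
hitting time is normally estimated by simulation. Theorem \ref{thm:main} replaces
the random trials by an explicit list. We know of no earlier deterministic
approximation scheme for general networks that runs in subexponential time.

Consider the SI model with rational rates. Take $\Lambda$ and $\delta$ as in
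Section \ref{sec:mean}, and $r$ as in Theorem \ref{thm:main} (ii). Let $L$ be the
least integer with $2n2^{-L/3}\le\delta$.

\begin{center}
\fbox{\parbox{12.5cm}{
\begin{itemize}
\item {\bf Start:} Label the edges by distinct elements of the field $\bF_{2^L}$.
\item {\bf For} each polynomial $P$ of degree less than $r$ over $\bF_{2^L}$:
\begin{itemize}
\item Read $P(e)$ as an integer $i_e$ with $0\le i_e<2^L$.
\item Compute $z_e=-\si(e)^{-1}\log\big(1-(i_e+\frac12)2^{-L}\big)$ with relative
error at most $\ep$.
\item Find $T(z)$ by Dijkstra's algorithm.
\end{itemize}
\item {\bf Output} the average of $\min\{T(z),\Lambda\}$.
\end{itemize}
}}
\end{center}

\begin{theorem}\label{thm:algorithm}
The output is $(1+O(\ep))\,\bE\,T(X)$, with an absolute implied constant. The
running time is $\exp\big((\ep^{-1}\log n)^{O(1)}\big)$ times a polynomial in the
length of the input.
\end{theorem}

\begin{proof}
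For a uniformly random $P$, the values $P(e)$ are uniform and $r$-wise independent.
Replacing each $\frac12$ by an independent uniform variable on $(0,1)$ therefore
gives an $r$-wise independent copy $Y$ of $X$. By the estimate leading to
\eqref{eq:rounding}, $T(z)=(1+O(\ep))T(Y)$ except with probability $\delta$. Now use
\eqref{eq:cap} and Theorem \ref{thm:main} (ii). There are $2^{Lr}$ polynomials, and
$L=O(\log(n/\ep))$.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples the times are exponential and $\si\equiv1$. We use the following
bound. Suppose that $\Ga$ has at most $8^\ell$ objects, each with $\ell$ edges. Then
$\bP(\ell_X(\Ga)\le x)\le(8x)^\ell/\ell!$, which is at most $1/2$ for $x=\ell/45$.
Hence
\begin{equation}\label{eq:first}
\tau(\Ga)\ge\ell/90 .
\end{equation}

\begin{example}[Parallel paths]\label{ex:parallel}
Fix integers $r,h\ge1$, and put $q=2^h$, $\ell=rh$ and $k=q^{2r+1}\le8^\ell$. As in
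\cite[Example 1.6]{AP}, let $G$ consist of $k$ parallel paths from $s$ to $v$, each
with $\ell$ edges, and let $\Ga=\Ga(s,v)$. Then $n\le2k\ell\le q^{4r}$.

Choose vectors $w_1,\dots,w_\ell\in\bF_q^{2r}$, any $r$ of which are linearly
independent. This can be done one vector at a time, since at each step at most
$2^\ell q^{r-1}<q^{2r}$ vectors are forbidden. For each path, independently, pick a
uniformly random linear functional $f$ on $\bF_q^{2r}$. Divide the exponential law
into $q$ intervals of equal mass, indexed by $\bF_q$ with $0$ for the lowest. Draw
the time of the $i$th edge of the path from the interval indexed by $f(w_i)$. These
times form an $r$-wise independent copy of $X$.

A path with $f=0$ has length at most $2\ell/q$. The probability that no path other
than the first has $f=0$ is at most $\exp(1-q)\le1/q$, and in that case we use the
first path. So $\tau_r^-\le3\ell/q$, and by \eqref{eq:first},
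\[
\frac{\tau(\Ga)}{\tau_r^-(\Ga)}\ge\frac q{270}\ge\frac{n^{1/(4r)}}{270}.
\]
Thus no fixed level of \eqref{eq:hierarchy} comes within a constant factor of the
hitting time on all graphs. For that, $r$ must be at least of order $\log n$.
\end{example}

\begin{example}[Graphs of polynomials]\label{ex:polynomials}
This family is borrowed from Andreev's work on monotone circuits \cite{An}. Let $q$
be a prime, let $E=\bF_q\times\bF_q$, and put $r=\lfloor q/\log_2q\rfloor$. The
objects are the sets $\{(x,P(x)):x\in\bF_q\}$, where $P$ is a polynomial of degree
less than $r$. There are at most $2^q$ of them, so $\tau\ge q/90$.

Now pick $P$ uniformly. In each column $\{x\}\times\bF_q$, independently, sample
exponential times conditioned on having their minimum at $(x,P(x))$. Any $r$ columns
have the correct joint law. The object given by $P$ has mean length $1$, so
$\tau_r^-\le1$. Hence, for general families, independence of order nearly
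$|E|^{1/2}$ can miss $\tau$ by a factor of order $|E|^{1/2}$. Theorem
\ref{thm:local} holds for this family too. What is missing is the recursion used in
Section \ref{sec:connecting}.
\end{example}

\begin{remark}
We have not tried to optimize the exponent in Theorem \ref{thm:main}. Example
\ref{ex:parallel} leaves open whether order $O(\log n)$ is enough for each fixed
$\ep$. We also do not know whether the running time in Theorem \ref{thm:algorithm}
can be made polynomial.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AP} N.~Albin and P.~Poggi-Corradini, \emph{Minimal subfamilies and the
probabilistic interpretation for modulus on graphs}, J. Anal. \textbf{24} (2016);
arXiv:1605.08462.

\bibitem{Al} D.~Aldous, \emph{Weak concentration for first passage percolation
times on graphs and general increasing set-valued processes}, ALEA Lat. Am. J.
Probab. Math. Stat. \textbf{13} (2016).

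\bibitem{AN} N.~Alon and A.~Nussboim, \emph{$k$-wise independent random graphs},
Proc. 49th IEEE FOCS, 2008.

\bibitem{An} A.~E. Andreev, \emph{On a method for obtaining lower bounds for the
complexity of individual monotone functions}, Soviet Math. Dokl. \textbf{31}
(1985).

\bibitem{BP} R.~E. Barlow and F.~Proschan, \emph{Statistical theory of reliability
and life testing}, Holt, Rinehart and Winston, 1975.

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich and R.~Peled, \emph{On $k$-wise
independent distributions and Boolean functions}, arXiv:1201.3261.

\bibitem{Br} M.~Braverman, \emph{Polylogarithmic independence fools $AC^0$
circuits}, J. ACM \textbf{57} (2010).

\bibitem{DMVZ} D.~Doron, J.~Murtagh, S.~Vadhan and D.~Zuckerman, \emph{Spectral
sparsification via bounded-independence sampling}, arXiv:2002.11237.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park, \emph{Thresholds
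versus fractional expectation-thresholds}, Ann. of Math. \textbf{194} (2021);
arXiv:1910.13433.

\bibitem{Fr} E.~Friedgut, \emph{Sharp thresholds of graph properties, and the
$k$-SAT problem}, with an appendix by J.~Bourgain, J. Amer. Math. Soc. \textbf{12}
(1999).

\bibitem{GAPSS} M.~Goering, N.~Albin, P.~Poggi-Corradini, C.~Scoglio and
F.~Darabi Sahneh, \emph{Numerical investigation of metrics for epidemic processes
on graphs}, Proc. Asilomar Conference on Signals, Systems, and Computers, 2015;
arXiv:1511.07893.

\bibitem{HR} D.~Harnik and R.~Raz, \emph{Higher lower bounds on monotone size},
Proc. 32nd ACM STOC, 2000.

\bibitem{Ha} H.~Hatami, \emph{A structure theorem for Boolean functions with small
total influences}, Ann. of Math. \textbf{176} (2012).

\bibitem{Ku} V.~G. Kulkarni, \emph{Shortest paths in networks with exponentially
distributed arc lengths}, Networks \textbf{16} (1986).

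\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson process},
Cambridge University Press, 2018.

\bibitem{LPP} R.~Lyons, R.~Pemantle and Y.~Peres, \emph{Resistance bounds for
first-passage percolation and maximum flow}, J. Combin. Theory Ser. A \textbf{86}
(1999), 158--168.

\bibitem{MN} I.~Meilijson and A.~N\'adas, \emph{Convex majorization with an
application to the length of critical paths}, J. Appl. Probab. \textbf{16} (1979).

\bibitem{Ra} A.~A. Razborov, \emph{Lower bounds on the monotone complexity of some
Boolean functions}, Soviet Math. Dokl. \textbf{31} (1985).

\end{thebibliography}

\end{document}
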